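\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dfn}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_z}
\newcommand{\Pz}{\mathbb{P}_z}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\est}[1]{\hat{\theta}^{(#1)}}
\newcommand{\wHI}{w_{\mathrm{HI}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Derivation of the Optimal Altruistic Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents share their measurements, each estimates the same parameter vector, and only the smaller of the two squared errors is charged. Stein and Oshman found the optimal estimates in the Gaussian case, both when the two are free (the heterarchical problem) and when one must be the conditional mean (the hierarchical problem). We give a short, self-contained proof of both solutions that also identifies every minimizer. A standard projection expresses the cost in terms of the Mills ratio. Once this ratio is written as an integral, the first problem is settled by the Cauchy--Schwarz inequality and the second by a change of variable. The proof bounds the cost of every pair of estimates directly, so it needs no existence theorem, no uniqueness theorem for locally optimal quantizers, and no numerical evaluation. A short proof of the existence theorems for general distributions is also included.
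\end{abstract}

\section{Introduction}
When a team has two attempts at a task and needs only one success, it should not make the same attempt twice. Stein and Oshman~\cite{SO} turned this observation into a problem of cooperative estimation. Two agents see the same measurements and each produces an estimate, but the team is judged by the better estimate alone. An agent may then help the team by accepting a larger error of its own, which is why the estimators are called altruistic.

Consider, for example, two search parties sent to find an object whose position is Gaussian. In the heterarchical approach both parties may be placed freely. In the hierarchical approach the first goes to the expected position, and only the second is free. The main result of~\cite{SO}, Theorems~3 and~4 there, says that in both cases the parties belong on an axis of largest variance. In the first case they stand $\sqrt{2/\pi}$ standard deviations from the mean, on opposite sides. In the second, the free party stands about $1.224$ standard deviations from the mean.

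These positions are easy to guess, and the work lies in proving that they are globally optimal. Symmetry is not enough, since a symmetric distribution can have only asymmetric optimal pairs; the uniform distribution on $\{-1,0,1\}$ is an example~\cite{BW}. The proofs known to us, reviewed in Section~\ref{sec:problem}, show that an equation for the stationary points has only one solution. We bound the cost directly instead.

The results are known, and the contributions concern their proofs:
\begin{enumerate}
\item We obtain the Gaussian heterarchical solution by completing two squares and applying the Cauchy--Schwarz inequality once. The cost is never differentiated.
\item We obtain the Gaussian hierarchical solution from the same cost formula and the same integral, using one scalar derivative.
\item We make both solutions independent of the general existence theorems of~\cite{SO}, and prove those theorems separately by a brief standard argument.
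\end{enumerate}

Section~\ref{sec:problem} states the two problems and discusses earlier work. Section~\ref{sec:general} contains what holds for every distribution. Section~\ref{sec:gauss} proves the main result, and Section~\ref{sec:conclusions} concludes. The existence theorems are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}
Let $\theta\in\mathbb{R}^n$ be a random parameter vector with $\E\norm{\theta}^2<\infty$, and let $Z\in\mathbb{R}^m$ be the vector of measurements. The cost of two estimators is
\begin{equation}\label{eq:cost}
J\dfn\E\bigl(\norm{\est1-\theta}^2\wedge\norm{\est2-\theta}^2\bigr),
\end{equation}
where the norm is Euclidean; $\wedge$ and $\vee$ denote minimum and maximum. Let $\mu\dfn\E(\theta\mid Z)$ be the minimum mean squared error estimator (MMSEE), and let $R$ be the conditional covariance matrix of $\theta$. The \emph{heterarchical problem} is to minimize $J$ over all pairs of square-integrable functions of $Z$. The \emph{hierarchical problem} adds the constraint $\est1=\mu$.

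For given measurements, the heterarchical problem asks for the two principal points of a distribution, or equivalently for its optimal one-bit quantizer. In that form its Gaussian solution predates~\cite{SO}. Flury~\cite{Flury} reduced it to one dimension by projecting on the line through the two points; see also \cite{GL,MGG} and \cite[Theorem~7]{BW}. We use the same projection. We also use the classical step of optimizing the two levels for a fixed threshold \cite{Cox,Max,Lloyd}. The difficulty that remains is to locate the best threshold, and we know of three treatments of it.

The usual one, followed in~\cite{BW}, quotes the theorem of Fleischer, Trushkin and Kieffer \cite{Fleischer,Trushkin,Kieffer} that a log-concave density has only one locally optimal quantizer. The second, in~\cite{SO}, proves that a minimizer exists, derives the stationarity equations, and counts their roots. The count uses three auxiliary functions, derivatives up to the third order, and several numerical values. The third is the recent self-contained proof of Nistor and Popescu~\cite{NP}. They differentiate the logarithm of the threshold criterion, prove an integral inequality for convex potentials, and deduce that two mean residual functions are monotone. The first and third treatments cover more distributions than ours does. Only the second addresses the hierarchical problem.

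Here all of this is replaced by Lemma~\ref{lem:mills}, whose proof takes a few lines. The facts in that lemma are themselves classical. Its first part is the bound $\phi^2/[\Phi(1-\Phi)]\le2/\pi$ on the standard Gaussian density and distribution function, familiar from probit analysis~\cite{Sampford} and one-bit estimation~\cite{KD}. For the log-convexity and monotonicity properties of the Mills ratio behind both parts, see~\cite{Baricz}. We claim only the resulting short derivation of the two estimators.

\section{Estimator Derivation}\label{sec:general}
Fix a value $z$ of the measurements for which $R$ is finite, and write $\Ez$ and $\Pz$ for conditional expectation and probability. Center the parameter and the estimates by setting
\[
X\dfn\theta-\mu,\qquad a\dfn\est1-\mu,\qquad b\dfn\est2-\mu .
\]
Then $J=\E J_Z$, where
\begin{equation}\label{eq:JZ}
J_Z(a,b)\dfn\Ez\bigl(\norm{X-a}^2\wedge\norm{X-b}^2\bigr),
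\end{equation}
and the hierarchical constraint reads $a=0$. Since $\Ez X=0$, a single estimate has the cost
\begin{equation}\label{eq:single}
\Ez\norm{X-a}^2=\tr R+\norm{a}^2 .
\end{equation}
In particular, the MMSEE has the cost $\tr R$.

\subsection{Preliminary Calculations}
Given any $a$ and $b$, put $v\dfn(b-a)/\norm{b-a}$; if $a=b$, let $v$ be any unit vector. The two points have the same component $c$ orthogonal to $v$, so
\begin{equation}\label{eq:split}
a=c+pv,\qquad b=c+qv,\qquad c\perp v,\qquad p\le q .
\end{equation}
With $Y\dfn v^TX$ we have
\[
\norm{X-a}^2=\norm{X-c}^2-(2pY-p^2),
\]
and likewise for $b$ with $q$ in place of $p$. Taking the minimum and using \eqref{eq:single} gives
\begin{equation}\label{eq:projection}
J_Z(a,b)=\tr R+\norm{c}^2-\Ez\bigl[(2pY-p^2)\vee(2qY-q^2)\bigr].
\end{equation}
This identity is all that Section~\ref{sec:gauss} needs from the present section.

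\subsection{Existence of Optimal Estimates}
For completeness we state the two general results of~\cite{SO}. They concern the conditional cost $J_Z$, as do their proofs in~\cite{SO}, and they are proved in the Appendix. Let $\V_i$ be the Voronoi region of $\est{i}$, that is, the set of points strictly closer to $\est{i}$ than to the other estimate. Assume that the conditional distribution of $\theta$ is not a point mass.

\begin{theorem}\label{th:existHT}
The cost $J_Z$ attains its global minimum, which is less than $\tr R$. At every minimizer, $\Pz(\theta\in\V_i)>0$ and $\est{i}=\Ez(\theta\mid\theta\in\V_i)$ for $i=1,2$.
\end{theorem}

\begin{theorem}\label{th:existHI}
Under the constraint $\est1=\mu$, the cost $J_Z$ attains its global minimum, which is less than $\tr R$. At every minimizer, $\Pz(\theta\in\V_2)>0$ and $\est2=\Ez(\theta\mid\theta\in\V_2)$.
\end{theorem}

\section{The Gaussian Case}\label{sec:gauss}
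Now let $\theta\mid Z\sim\mathcal{N}(\mu,R)$ with $R$ positive definite, and let $\lambda_1$ be the largest eigenvalue of $R$. Denote the standard Gaussian density and distribution function by $\phi$ and $\Phi$. For the vector $v$ in \eqref{eq:split}, let $\sigma\dfn\sqrt{v^TRv}$. Then
\begin{equation}\label{eq:rayleigh}
0<\sigma^2\le\lambda_1,\qquad\text{and $\sigma^2=\lambda_1$ if and only if $Rv=\lambda_1v$.}
\end{equation}

Write $Y=\sigma G$, $p=\sigma\alpha$ and $q=\sigma\beta$, so that $G$ is standard Gaussian, and let $t\dfn(\alpha+\beta)/2$. The maximum in \eqref{eq:projection} equals its first argument when $G\le t$ and its second when $G>t$. Because $\int_t^\infty x\phi(x)\,dx=\phi(t)=-\int_{-\infty}^tx\phi(x)\,dx$, we get
\begin{equation}\label{eq:master}
J_Z=\tr R+\norm{c}^2-\sigma^2K,
\end{equation}
where
\begin{equation}\label{eq:K}
K\dfn\bigl[-2\alpha\phi(t)-\alpha^2\Phi(t)\bigr]+\bigl[2\beta\phi(t)-\beta^2\Phi(-t)\bigr].
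\end{equation}
In both problems we maximize $K$ by means of the Mills ratio
\begin{equation}\label{eq:mills}
M(t)\dfn\frac{\Phi(-t)}{\phi(t)}=\int_0^\infty\frac{\phi(t+s)}{\phi(t)}\,ds=\int_0^\infty e^{-ts}e^{-s^2/2}\,ds,\qquad t\in\mathbb{R}.
\end{equation}

\begin{lemma}\label{lem:mills}
(i) $M(t)M(-t)\ge\pi/2$, with equality if and only if $t=0$.

(ii) On $(0,\infty)$, the function $tM(t)$ increases continuously and strictly from $0$ to $1$.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $e^{-ts/2}$ and $e^{ts/2}$, with the weight $e^{-s^2/2}$ on $(0,\infty)$. This gives $M(t)M(-t)\ge M(0)^2=\pi/2$. The two functions are proportional exactly when $t=0$, which proves (i). For $t>0$, the substitution $u=ts$ gives
\[
tM(t)=\int_0^\infty e^{-u}e^{-u^2/(2t^2)}\,du .
\]
For each $u>0$ the second factor increases strictly with $t$ from $0$ to $1$, so (ii) follows by dominated convergence.
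\end{proof}

\subsection{Heterarchical Altruistic Estimation}
\begin{theorem}\label{th:HT}
In the Gaussian case, the optimal heterarchical estimates are exactly the pairs
\begin{equation}\label{eq:HT}
\est1=\mu+\sqrt{\frac{2\lambda_1}{\pi}}\,v_{\lambda_1},\qquad
\est2=\mu-\sqrt{\frac{2\lambda_1}{\pi}}\,v_{\lambda_1},
\end{equation}
where $v_{\lambda_1}$ is any unit eigenvector of $R$ for $\lambda_1$. Their cost is
\[
J_{\mathrm{HT}}=\tr R-\frac{2}{\pi}\lambda_1 .
\]
Given $Z$, both have the same error covariance as the MMSEE.
\end{theorem}
\begin{proof}
Complete the square in each bracket of \eqref{eq:K}, and then use $\Phi(t)+\Phi(-t)=1$ and Lemma~\ref{lem:mills}(i):
\begin{equation}\label{eq:key}
K\le\frac{\phi(t)^2}{\Phi(t)}+\frac{\phi(t)^2}{\Phi(-t)}=\frac{1}{M(t)M(-t)}\le\frac{2}{\pi}.
\end{equation}
The first inequality is an equality exactly when $\alpha=-\phi(t)/\Phi(t)$ and $\beta=\phi(t)/\Phi(-t)$, and the second exactly when $t=0$. Hence $K=2/\pi$ if and only if $\beta=-\alpha=\sqrt{2/\pi}$. By \eqref{eq:master} and \eqref{eq:rayleigh}, every pair of estimates satisfies
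\[
J_Z\ge\tr R-\frac{2}{\pi}\sigma^2\ge\tr R-\frac{2}{\pi}\lambda_1 .
\]
Equality holds throughout if and only if $c=0$, $\beta=-\alpha=\sqrt{2/\pi}$ and $Rv=\lambda_1v$. This is \eqref{eq:HT} with $v_{\lambda_1}=-v$. Finally, given $Z$, each error $\est{i}-\theta$ differs from $\mu-\theta$ by a constant, so its covariance is $R$.
\end{proof}

\subsection{Hierarchical Altruistic Estimation}
\begin{theorem}\label{th:HI}
The equation
\begin{equation}\label{eq:chi}
\frac{\phi(\chi)}{2[1-\Phi(\chi)]}=\chi
\end{equation}
has exactly one real solution; put $\wHI\dfn2\chi$. In the Gaussian case, the optimal hierarchical estimates are exactly the pairs
\begin{equation}\label{eq:HI}
\est1=\mu,\qquad\est2=\mu+\wHI\sqrt{\lambda_1}\,v_{\lambda_1},
\end{equation}
where $v_{\lambda_1}$ is any unit eigenvector of $R$ for $\lambda_1$. Their cost is
\[
J_{\mathrm{HI}}=\tr R-\wHI\,\phi(\wHI/2)\,\lambda_1 .
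\]
Given $Z$, the second estimate has the same error covariance as the MMSEE.
\end{theorem}
\begin{proof}
Equation \eqref{eq:chi} says that $\chi M(\chi)=1/2$. It has no solution $\chi\le0$, and by Lemma~\ref{lem:mills}(ii) it has exactly one solution $\chi>0$.

Since $a=0$, we have $c=0$, $\alpha=0$ and $\beta=2t\ge0$. Thus \eqref{eq:K} and $\phi'(t)=-t\phi(t)$ give
\[
K=4t\phi(t)-4t^2\Phi(-t),\qquad
\frac{dK}{dt}=4\phi(t)\bigl[1-2tM(t)\bigr].
\]
By Lemma~\ref{lem:mills}(ii), the derivative is positive on $[0,\chi)$ and negative on $(\chi,\infty)$. So $K$ has its unique maximum at $t=\chi$, where it equals
\[
4\chi\phi(\chi)\bigl[1-\chi M(\chi)\bigr]=2\chi\phi(\chi)>0 .
\]
By \eqref{eq:master} and \eqref{eq:rayleigh}, $J_Z\ge\tr R-2\chi\phi(\chi)\lambda_1$, with equality if and only if $\beta=2\chi$ and $Rv=\lambda_1v$. This is \eqref{eq:HI}. The covariance statement follows as in Theorem~\ref{th:HT}.
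\end{proof}

\begin{remark}
Theorems~\ref{th:HT} and~\ref{th:HI} also solve the two problems for the cost \eqref{eq:cost}. If $\theta$ and $Z$ are jointly Gaussian, as in~\cite{SO}, then $R$ is constant and one fixed $v_{\lambda_1}$ serves for all $z$. The estimators are then constant shifts of $\mu$, so they are square integrable and their unconditional error covariance is also $R$. Since $J=\E J_Z$, the optimal costs are $J_{\mathrm{HT}}$ and $J_{\mathrm{HI}}$, and a pair of estimators is optimal if and only if it has the stated form almost surely.

If $R$ depends on $Z$, choose $v_{\lambda_1}$ measurably by normalizing the first nonzero column of $\lim_{k\to\infty}(R/\lambda_1)^k$. The estimators are square integrable because $\E\lambda_1\le\E\norm{\theta}^2$, and the optimal costs are $\E J_{\mathrm{HT}}$ and $\E J_{\mathrm{HI}}$.
\end{remark}

\subsection{Cost Reduction}
Relative to the MMSEE, the optimal estimates lower the cost by the fraction $\kappa\lambda_1/\tr R$, where $\kappa=2/\pi$ in the heterarchical problem and $\kappa=\wHI\phi(\wHI/2)$ in the hierarchical one. As $\lambda_1\le\tr R\le n\lambda_1$, this fraction lies between $\kappa/n$ and $\kappa$, and it is less than $\kappa$ when $n\ge2$. These are the bounds of~\cite{SO}. Numerically, $\wHI\approx1.224$, and the two values of $\kappa$ are about $0.637$ and $0.405$. None of these numerical values enters the proofs.

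\section{Conclusions}\label{sec:conclusions}
Both Gaussian altruistic estimation problems are solved by one formula for the cost, \eqref{eq:master}, together with one integral for the Mills ratio, \eqref{eq:mills}. The formula separates the direction of the estimates from their standardized positions, which explains why the same eigenvector appears in both solutions. The integral then determines the positions. Since the resulting lower bounds hold for every admissible pair, their equality cases give existence, global optimality and the full set of minimizers at once.

\appendix[Proof of Theorems~\ref{th:existHT} and~\ref{th:existHI}]
The argument is the standard one of quantization theory. It combines compactness, with a point at infinity allowed (cf.~\cite{SG,GL}), with Lloyd's centroid step~\cite{Lloyd}.

\begin{proof}
Let $J^*$ be the infimum of $J_Z$ in either problem. Since $X$ is not almost surely zero, its support contains a point $b\ne0$. The open set $\{x:\norm{x-b}<\norm{x}\}$ contains $b$, so it has positive probability. Hence $J^*\le J_Z(0,b)<\tr R$.

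Take a minimizing sequence $(a_k,b_k)$, with $a_k=0$ in the hierarchical problem. Along a subsequence, $a_k\to a$ and $b_k\to b$ in the compact space $\mathbb{R}^n\cup\{\infty\}$. With the convention $\norm{X-\infty}=\infty$, Fatou's lemma gives
\[
\Ez\bigl(\norm{X-a}^2\wedge\norm{X-b}^2\bigr)\le J^*<\tr R .
\]
If $a$ or $b$ were infinite, the left side would be at least $\tr R$ by \eqref{eq:single}. So both are finite, and $(a,b)$ is a minimizer.

Now let $(a,b)$ be any minimizer, and let $A$ be the event $\{\theta\in\V_2\}$. Then $\Pz(A)>0$, since otherwise $J_Z(a,b)=\Ez\norm{X-a}^2\ge\tr R$. For $b'\dfn\Ez(X\mid A)$,
\[
J_Z(a,b')\le\Ez\bigl(\norm{X-a}^2\mathbf{1}_{A^c}+\norm{X-b'}^2\mathbf{1}_A\bigr)=J_Z(a,b)-\Pz(A)\norm{b-b'}^2 .
\]
Minimality forces $b=b'$. In the heterarchical problem the same reasoning applies with the two estimates exchanged.
\end{proof}

\begin{remark}
Theorems~\ref{th:existHT} and~\ref{th:existHI} are stated for $J_Z$ because, outside the Gaussian case, the conditional minimizers need not be square-integrable functions of $Z$. Let $\Pr(Z=k)=2^{-k}$ for $k\ge1$. Given $Z=k$, let $\theta=U+2^kB$, where $U$ is uniform on $[-\frac12,\frac12]$ and $B$ is an independent Bernoulli variable with mean $4^{-k}$. Then $\E\theta^2=13/12$. For $k\ge2$, the estimates $(\mu,2^k)$ cost at most $\frac1{12}+4^{-k}<\frac14$, whereas two estimates not exceeding $2^{k-1}$ cost at least $\frac14$. In either problem, therefore, one optimal estimate exceeds $2^{k-1}$, and $\sum_k2^{-k}4^{k-1}=\infty$.
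\end{remark}

\begin{thebibliography}{99}
\bibitem{SO} N.~Stein and Y.~Oshman, ``Double-opportunity estimation via altruism,'' arXiv:1707.05852.

\bibitem{BW} S.~Bhadane and A.~B. Wagner, ``On one-bit quantization,'' arXiv:2202.05292, 2022.

\bibitem{Flury} B.~A. Flury, ``Principal points,'' \emph{Biometrika}, vol.~77, no.~1, pp.~33--41, 1990.

\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics, vol.~1730. Berlin: Springer, 2000.

\bibitem{MGG} A.~Magnani, A.~Ghosh, and R.~M. Gray, ``Optimal one-bit quantization,'' in \emph{Proc. Data Compression Conf.}, 2005, pp.~270--278.

\bibitem{Cox} D.~R. Cox, ``Note on grouping,'' \emph{J. Amer. Statist. Assoc.}, vol.~52, pp.~543--547, 1957.

\bibitem{Max} J.~Max, ``Quantizing for minimum distortion,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~1, pp.~7--12, 1960.

\bibitem{Lloyd} S.~P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, pp.~129--137, 1982.

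\bibitem{Fleischer} P.~E. Fleischer, ``Sufficient conditions for achieving minimum distortion in a quantizer,'' in \emph{IEEE Int. Conv. Rec.}, part~1, 1964, pp.~104--111.

\bibitem{Trushkin} A.~V. Trushkin, ``Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, pp.~187--198, 1982.

\bibitem{Kieffer} J.~C. Kieffer, ``Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~1, pp.~42--47, 1983.

\bibitem{NP} M.-A. Nistor and I.~Popescu, ``A property of log-concave and weakly-symmetric distributions for two step approximations of random variables,'' arXiv:2603.12767, 2026.

\bibitem{Sampford} M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~130--132, 1953.

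\bibitem{KD} A.~Kipnis and J.~C. Duchi, ``Mean estimation from one-bit measurements,'' arXiv:1901.03403, 2019.

\bibitem{Baricz} \'A.~Baricz, ``Mills' ratio: Monotonicity patterns and functional inequalities,'' \emph{J. Math. Anal. Appl.}, vol.~340, pp.~1362--1370, 2008.

\bibitem{SG} M.~J. Sabin and R.~M. Gray, ``Global convergence and empirical consistency of the generalized Lloyd algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~2, pp.~148--155, 1986.
\end{thebibliography}

\end{document}
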